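# On the consistency of decision trees with surrogate splits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decision trees are often chosen because they accept incomplete records. The standard device, introduced with CART in 1984, is the surrogate split: a record that lacks the splitting variable is routed by another variable that imitates the split. Whether such trees can reach the Bayes risk has remained unknown. There is reason for doubt, since they never test whether a value is missing. We answer the question for randomized trees and forests whose thresholds may depend freely on the responses. The answer depends on how surrogates are scored. When the score is the number of agreements, as in the default of `rpart`, the trees are Bayes consistent as soon as the covariates have a density. This holds for every missingness mechanism, including those driven by the hidden values or by the response. When the score is the rate of agreement among jointly observed records, consistency can fail with two covariates that have a density and are missing at random. It is recovered for monotone patterns, and for regular densities if some splits are off-centre. Using no surrogates at all is consistent whenever the marginals are continuous.

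## 1 Introduction

Tabular data are rarely complete, and a deployed predictor meets the same gaps as it did in training. Most learning algorithms need these gaps filled beforehand. A decision tree only needs a rule telling it where to send a record whose splitting variable is absent.

Several such rules are in wide use. CART looks for a *surrogate*, a split on another variable that reproduces the original split as well as possible (Breiman et al., 1984; Therneau and Atkinson, 1997). C4.5 sends a fraction of the record to each child (Quinlan, 1993). Boosting libraries learn a default direction (Chen and Guestrin, 2016). Other methods allow the tree to ask explicitly whether a value is missing (Twala et al., 2008).

Comparisons of these rules are mostly empirical, and they favour explicit tests when missingness is informative (Ding and Simonoff, 2010). The explanation seems clear. The best prediction depends on which entries are missing, whereas a surrogate tries to place an incomplete record among the complete records that resemble it. A leaf then averages records that call for different predictions. To our knowledge, no result says whether this error disappears as the tree grows.

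This paper shows that it does for one of the two usual ways of scoring surrogates, and need not for the other. Section 2 defines the trees and reviews earlier work. Section 3.1 contains the main result: surrogates scored by counts are consistent, with no assumption on the missingness mechanism or on the regression function. Section 3.2 shows that surrogates scored on complete pairs are not consistent. Section 3.3 gives conditions under which they are, and Section 3.4 examines the role of the assumptions. Proofs are in the Appendix.

## 2 Setting, definitions, earlier work

**Notation.** The covariates are $X\in\mathbb R^d$ and the response is $Y\in[0,1]$. The random set $S\subset\{1,\dots,d\}$ lists the observed coordinates, and its values are called *patterns*. The incomplete record $Z$ has $Z_j=X_j$ for $j\in S$ and $Z_j=\mathtt{NA}$ otherwise. We write $E_B$ for the set of records with pattern $B$, and $O_j$ for the set of records in which coordinate $j$ is observed. The law of $(Z,Y)$ is $P$, and $P_n$ is the empirical law of $n$ independent training records.

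### 2.1 Prediction from incomplete records

Training and test records have the same law. Under the square loss the Bayes predictor is $f^\star(z)=\mathbb E[Y\mid Z=z]$. An estimator $\hat f_n$ is *consistent* if
$$\mathcal E(\hat f_n)=\mathbb E\big[(\hat f_n(Z)-f^\star(Z))^2\big]\longrightarrow 0 .$$

The data are missing at random (MAR) if, for each $B$, the probability of $\{S=B\}$ given $(X,Y)$ is a function of $X_B$ (compare Rubin, 1976). They are missing completely at random (MCAR) if these probabilities are constant. None of our consistency theorems assumes MAR.

### 2.2 Trees and routing rules

A *split* has three parts:

- a primary variable $j$ and a threshold $s$;
- an ordered list of surrogates $(i,H)$, with distinct variables $i\ne j$ and half-lines $H$;
- a default child.

A record with $z_j$ observed goes left if and only if $z_j\le s$. Otherwise it is routed by the first listed surrogate whose variable it observes, and goes left if and only if $z_i\in H$. If there is no such surrogate, it goes to the default child. Training and test records are routed alike, and we identify a node with the set of records that reach it.

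A tree predicts the average training response of the leaf. A forest is an average of trees. If the trees use subsamples, drawn without replacement and independently of the data, then $n$ denotes the subsample size.

**Scoring surrogates.** Suppose that $N$ training records of a node observe the primary variable, and that $N_L$ of them go left and $N_R$ go right. For $i\ne j$, let $N_i$ be the number of these records that also observe variable $i$. Choose a half-line $H_i$, with $\emptyset$ and $\mathbb R$ allowed, that maximizes the number $A_i$ of those $N_i$ records sent to the same side as by the primary split. A surrogate is kept when it beats the rule that sends everything to the larger side. There are two ways of making this comparison.

- The **count rule** keeps $(i,H_i)$ if $A_i>\max(N_L,N_R)$.
- The **pairwise rule** keeps it if $A_i/N_i$ exceeds the success rate of the majority rule. That rate may be computed on the $N$ records or on the $N_i$ records, and our results cover both.

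In both cases the surrogates are ordered by score, and the default child is the one receiving more of the $N$ records. The two rules formalize the two values of the option `surrogatestyle` of `rpart`, where counting is the default.

**Growing the tree.** Fix $\alpha\in(0,1/3]$. A split is *balanced* if $\min(N_L,N_R)\ge\alpha N$.

**Assumption 1 (Leaf size).** Every leaf contains at least $k_n$ training records, where $k_n/\log n\to\infty$ and $k_n/n\to0$.

A variable is *eligible* in a node if at least $k_n/\alpha$ training records of the node observe it. Nodes are processed level by level.

**Assumption 2 (Exploration).** There are $\pi>0$ and $D_n\to\infty$ with the following property. Every node of depth less than $D_n$ that has an eligible variable is split. For each eligible $j$, given the training set and all earlier splits, this split is a balanced split on $j$ with probability at least $\pi$.

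Assumption 2 weakens the balance and random-split conditions that are standard for complete data (Meinshausen, 2006; Wager and Athey, 2018). It holds if a random eligible variable is split at the best balanced threshold. It also holds for unconstrained greedy splitting if each node, with an arbitrarily small fixed probability, splits a random eligible variable at its median instead. No sample splitting is required.

### 2.3 Background on consistency

For complete data, a data-dependent partition is consistent if it is not too complex and its cells shrink (Breiman et al., 1984, Chapter 12; Nobel, 1996). For incomplete data, the leaves must also separate the patterns.

The closest results concern imputation. Josse et al. (2019) proved that imputing a constant and then applying a universally consistent learner is consistent under MAR. The imputed records occupy a null set, so the learner can recognize them. Le Morvan et al. (2021) extended this to almost all smooth imputation functions and all mechanisms; see also Bertsimas et al. (2021). These theorems concern an imputation function fixed before learning.

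Josse et al. (2019) also note that routing amounts to imputing an interval. They compute the risk of a single surrogate split in an example, and report simulations in which surrogates appear consistent under MCAR. However, the imputation performed by a tree changes with $n$ and depends on the responses. It may also spread the incomplete records over the whole space, as in Example 2 below.

Gómez-Méndez and Joly (2020) prove consistency, for additive models under MCAR, of a forest with a purpose-built assignment of the missing values. Zakrisson (2023) computes the bias of leaf estimates under several routing rules. Neither paper proves consistency or inconsistency for surrogate splits.

## 3 Consistency of routing rules

### 3.1 Surrogates scored by counts are consistent

We need only one property of the surrogates.

**Assumption 3 (Supported surrogates).** There is $\gamma>0$ such that variable $i$ is listed as a surrogate only if $N_i\ge\gamma N$.

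**Theorem 1.** *Let Assumptions 1 and 2 hold, and let the law of $(S,Y)$ given $X$ be arbitrary. The tree is consistent in each of the following cases.*

*(a) Every $X_j$ has a continuous distribution function, and no surrogates are used.*

*(b) $X$ has a density, and Assumption 3 holds.*

*The thresholds, the surrogates and the default children may otherwise depend on the training set in any way. The same conclusion holds for forests of such trees.*

The theorem is proved in Appendix A.2. The argument runs as follows. The pattern proportions along a branch form a bounded martingale, so they eventually stop changing. From then on, all patterns present in a node are distributed in almost the same way over its descendants.

Now suppose that a split on $X_j$ is imitated by a surrogate on $X_i$. For the records routed by the surrogate, the child is a function of $X_i$. Deeper nodes locate $X_i$, so the same must be nearly true of the records that observe both variables. But under a density, $X_i$ and $X_j$ are nearly independent in most small boxes. Hence nodes that mix patterns must become rare.

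**Corollary 1.** *Let Assumptions 1 and 2 hold and let $X$ have a density. The count rule is consistent for every missingness mechanism. If the patterns of positive probability are nested, every choice of surrogates is consistent.*

*Proof.* A surrogate kept by the count rule has $N_i\ge A_i>N/2$, so $\gamma=1/2$ works. For nested patterns, delete the surrogates that no pattern uses. If some pattern contains $i$ but not $j$, then every pattern containing $j$ also contains $i$. The remaining surrogates therefore have $N_i=N$. ∎

**Informative missingness.** Theorem 1 covers the extreme case in which $Y$ is the indicator that $X_1$ is missing. The tree learns this function although none of its splits examines that indicator.

**Quality of the surrogates.** The theorem does not require a surrogate to imitate the primary split well. It therefore also covers truncated lists and other ways of fitting or ranking the surrogates.

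**Classification.** For $Y\in\{0,1\}$, thresholding $\hat f_n$ at $1/2$ gives an excess error probability of at most $2\mathcal E(\hat f_n)^{1/2}$ (Devroye et al., 1996, Theorem 2.2). Consistency thus carries over to classification.

### 3.2 Surrogates scored on complete pairs are not consistent

The pairwise rule can keep a surrogate that was fitted on a vanishing fraction of the node. This difference is enough to change the conclusion.

**Theorem 2.** *Fix $\alpha$ and a sequence $(k_n)$ as in Assumption 1. There is a distribution in which $X$ has a density on $[0,1]^2$, $Y=X_1$, and the data are MAR, with the following property. Every tree that satisfies Assumption 1, makes only balanced splits and uses the pairwise rule has*
$$\limsup_{n\to\infty}\mathcal E(\hat f_n)\ge10^{-3}.$$
*The same bound holds for every forest of such trees.*

The construction is in Appendix A.3. A small group of complete records lies close to the diagonal at every scale. Each of the two variables then becomes the surrogate of the other, with almost the same threshold. As a result, the records $(u,\mathtt{NA})$ and $(\mathtt{NA},u)$ usually reach the same leaf. The right prediction is $u$ for the first and a constant for the second.

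The bound holds at any depth and for any method of choosing the primary splits. In particular, it applies to balanced trees satisfying Assumption 2. By Corollary 1, these trees become consistent on the same distribution when only the scoring rule is changed.

### 3.3 The pairwise rule is consistent if the densities are regular

Corollary 1 shows that the failure above requires patterns that are not nested. It can also be excluded by regularity. Let $h_B$ be the density of the measure $\mathbb P(X_B\in\cdot\,,\,S=B)$.

**Assumption 4 (Regular densities).** $X$ takes values in $[0,1]^d$, and the complete pattern has positive probability. For every nonempty pattern $B$ of positive probability, $h_B$ is continuous and positive on $[0,1]^B$.

This allows the pattern to depend on the hidden values and on $Y$. Call a split *off-centre* if $\min(N_L,N_R)\le 2N/5$.

**Theorem 3.** *Let Assumptions 1 and 4 hold and let all splits be balanced. Suppose that Assumption 2 holds with "balanced" replaced by "balanced and off-centre". Then trees and forests using the pairwise rule are consistent.*

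The condition on the splits is met, for instance, when some nodes draw both a random variable and a random balanced rank. The proof, in Appendix A.4, shows that no surrogate can substantially improve on the majority rule for an off-centre split of a thin slice.

### 3.4 Pathological cases

We first show that the density in Theorem 1(b) cannot be replaced by continuous marginals.

**Example 1 (A duplicated variable).** Let $X_1=X_2$ be uniform on $[0,1]$. Let $X_2$ be always observed, and let $X_1$ be missing according to an independent fair coin, whose outcome is $Y$. Each split on $X_1$ has a perfect surrogate with the same threshold, which both rules keep. If ties are broken in its favour, every leaf contains the two patterns with equal probability. The predictions tend to $1/2$ and $\mathcal E(\hat f_n)\to1/4$. Discarding these perfect surrogates restores consistency, by Theorem 1(a).

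Next, shrinking cells cannot replace Assumption 2.

**Example 2 (Space-filling routing).** Let $X$ be uniform on $[0,1]^2$ and $Y=X_1$, with $X_1$ MCAR with probability $1/2$. Cut $X_2$ into $m$ equal strips, then cut each strip along $X_1$ into $m$ equal columns. Use surrogates on $X_2$ that send the $r$-th of $m$ equal substrips to the $r$-th column. Assumption 3 holds, and the cells shrink as $m\to\infty$. Yet every leaf contains both patterns with equal probability, so its mean at a complete record $x$ tends to $x_1/2+1/4$.

**Example 3 (Greedy stopping).** Let $d=1$, let $X$ be uniform on $[0,1]$ and $Y=\mathbf 1\{X>1/2\}$, with $X$ MCAR with probability $1/2$. One split fits the observed records perfectly. A tree that stops there has two leaves, whereas $f^\star$ takes three values with positive probability.

Finally, the theorem does not extend to the fractional routing of C4.5.

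**Example 4 (Fractional records).** Let $d=1$ and let $Y=X$ be uniform on $[0,1]$, with $X$ MCAR with probability $p\in(0,1)$. Divide each incomplete record between the children in proportion to $N_L$ and $N_R$. Every leaf then gives the incomplete records the same share $\hat p$ of its weight, where $\hat p$ is their share of the sample. All predictions are therefore at least $\hat p$ times the mean response of the incomplete records, a quantity that tends to $p/2$. Hence $\liminf_n\mathcal E(\hat f_n)\ge(1-p)p^3/24$ for every tree.

## 4 Discussion and conclusion

A tree does not have to test for missing values in order to exploit them. Our results give the following guidance for randomized trees and forests.

- A default direction is consistent under every mechanism when the marginals are continuous (Theorem 1(a)).
- Surrogates scored by counts keep this guarantee when the covariates have a joint density (Corollary 1). They can lose it when one variable determines another (Example 1).
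- Pairwise scoring can merge different patterns at every depth (Theorem 2). Requiring a surrogate to be observed in a fixed fraction of the records that observe the primary variable repairs it (Theorem 1(b)).

These statements are asymptotic. We obtain no rate, and explicit tests for missingness may well need far fewer records. The positive results do not cover purely greedy trees. We also do not know whether the off-centre condition of Theorem 3 is necessary.

## A Proofs of Section 3

### A.1 Reduction to the separation of patterns

The first two lemmas adapt complete-data arguments (Meinshausen, 2006; Wager and Walther, 2015). Applying the logistic function to each coordinate if necessary, we assume that $X\in[0,1]^d$.

Within one pattern, a split either thresholds one observed coordinate or sends all records to the same side. Every node therefore belongs to the class $\mathcal C$ of sets $t$ such that each $t\cap E_B$ is a box, that is, a product of intervals.

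Let $R_j(t)\subset[0,1]$ be the interval defined by the *primary* splits on $j$ above $t$. If $z\in t\cap O_j$, then $z_j\in R_j(t)$. The complete records of $t$ form exactly the box $\prod_jR_j(t)$.

**Lemma 1.** *There is $C=C(d)$ such that, with $\beta_n=C(\log n)/n$, the following holds with probability at least $1-1/n$. For all sets $W=\{z\in t,\ y>v\}$ with $t\in\mathcal C$ and $v\in\mathbb R$,*
$$|P_n(W)-P(W)|\le\sqrt{\beta_nP(W)}+\beta_n. \tag{1}$$
*On this event, under Assumption 1, every leaf average is within $o(1)$ of $\mathbb E[Y\mid Z\in t]$, uniformly over leaves and trees.*

*Proof.* The sets $W$ are Boolean combinations of a bounded number of threshold events and pattern events. They thus form a class of finite VC dimension. Inequality (1) is the Vapnik–Chervonenkis relative deviation bound for such a class (Boucheron et al., 2005, Theorem 5.1).

A leaf has $P_n(t)\ge k_n/n$, and $\beta_n=o(k_n/n)$. So (1) gives $\beta_n=o(P(t))$ and $P_n(t)=(1+o(1))P(t)$. Integrating (1) over $v\in[0,1]$ gives $|P_n(Y\mathbf 1_t)-P(Y\mathbf 1_t)|=o(P(t))$. ∎

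The loss is bounded, so the exceptional event is negligible. **From now on we fix an arbitrary sequence of training sets satisfying (1).** Expectations are over the randomization of the tree. All $o(1)$ terms refer to $n\to\infty$, with any depths named in the argument held fixed. By Jensen's inequality, it suffices to prove Theorems 1 and 3 for one tree.

Let $\mathcal T_\ell$ be the partition formed by the nodes of depth $\ell$ and the leaves of smaller depth. It has at most $2^\ell$ cells. Put $a=\alpha/2$ and $\theta=1-\pi a$.

Call the pair $(t,j)$ *large* if $P(t\cap O_j)\ge\sqrt{k_n/n}$. For such a pair and $n$ large enough, (1) has three consequences:

- $j$ is eligible in $t$;
- a balanced split on $j$ gives each child at least a fraction $a$ of $P(t\cap O_j)$;
- under Assumption 3, each listed surrogate $i$ of a split on $j$ satisfies $P(t\cap O_i\cap O_j)\ge(\gamma/2)P(t\cap O_j)$.

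**Lemma 2.** *Under Assumptions 1 and 2, for all $j$ and $\ell$,*
$$\mathbb E\sum_{t\in\mathcal T_\ell}P(t\cap O_j)\,|R_j(t)|\le\theta^\ell+o(1).$$

*Proof.* Replacing a node by its children never increases its contribution to the sum. If $(t,j)$ is large, a balanced split on $j$ multiplies the contribution by at most $1-a$, because each child has at most this fraction of the mass and the two lengths add up to $|R_j(t)|$. Such a split has conditional probability at least $\pi$. The pairs that are not large contribute at most $2^\ell\sqrt{k_n/n}=o(1)$. The lemma follows by induction on $\ell$. ∎

Let $p_B(t)=P(E_B\mid t)$ and define
$$g_\ell=\mathbb E\sum_{t\in\mathcal T_\ell}P(t)\Big(1-\sum_Bp_B(t)^2\Big).$$
Draw $Z$ from $P$, and then draw $Z'$ independently from $P$ conditioned on the cell of $Z$. Then $g_\ell$ is the probability that $Z$ and $Z'$ have different patterns. It lies in $[0,1]$ and, by convexity, is nonincreasing in $\ell$. A union bound over the coordinates gives
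$$g_\ell\le2\sum_j\mathbb E\sum_{t\in\mathcal T_\ell}\min\{P(t\cap O_j),\,P(t\setminus O_j)\}. \tag{2}$$

**Lemma 3.** *Under Assumptions 1 and 2, the tree is consistent if $\inf_\ell\limsup_ng_\ell=0$ for every sequence of training sets satisfying (1).*

*Proof.* Let $\varepsilon>0$. Choose $\psi$ with values in $[0,1]$ and $\|f^\star-\psi\|_{L^2(P)}\le\varepsilon$, which is $\Lambda$-Lipschitz for the $\ell_1$ norm on each $E_B$, for some finite $\Lambda$.

If $Z$ and $Z'$ lie in the cell $t$ and have the same pattern $B$, then $(\psi(Z)-\psi(Z'))^2\le\Lambda\sum_{j\in B}|R_j(t)|$. Let $\Pi_\ell$ denote averaging under $P$ over the cells of $\mathcal T_\ell$. Lemma 2 gives
$$\mathbb E\|\psi-\Pi_\ell\psi\|_{L^2(P)}^2\le g_\ell+\Lambda d\,\theta^\ell+o(1).$$

The leaves refine $\mathcal T_\ell$. The population leaf means therefore approximate $f^\star$ at least as well as $\Pi_\ell\psi$ does. By Lemma 1, the empirical leaf means differ from them by $o(1)$. Let $n\to\infty$, then $\ell\to\infty$, then $\varepsilon\to0$. ∎

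### A.2 Proof of Theorem 1

Step 1 is a finite form of the merging of opinions of Blackwell and Dubins (1962). Step 4 is an energy-increment argument as in Szemerédi (1978).

**Step 1: three error terms.** Fix $\ell<\ell'$. For $t\in\mathcal T_\ell$, let $u$ range over the cells of $\mathcal T_{\ell'}$ contained in $t$, and set
$$\Delta(t)=\sum_u\sum_BP(u)\,|p_B(u)-p_B(t)|.$$
Let $W$ be a union of cells $u$, and let $U$ be a union of sets $E_B$. Summing over these cells and patterns gives $|P(W\cap U)-P(W)P(U\mid t)|\le\Delta(t)$. Equivalently,
$$|P(W\mid t\cap U)-P(W\mid t)|\le\Delta(t)/P(t\cap U).$$
Hence, if $U$ and $U'$ are two such unions with $P(t\cap U)\ge\mu$ and $P(t\cap U')\ge\mu$, where $\mu>0$, then
$$|P(W\mid t\cap U)-P(W\mid t\cap U')|\le2\Delta(t)/\mu. \tag{3}$$

Next, define
$$b(t)=\sum_{(i,H)}\ \sum_uP(u\cap O_i)\,\mathbf 1\{R_i(u)\text{ meets both }H\text{ and }H^c\},$$
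where $(i,H)$ ranges over the surrogates of $t$. Finally, define
$$\delta(t)=\sum_{B\ne\emptyset}\int_{t\cap E_B}|h_B-\bar h_{B,t}|,$$
where $h_B$ is as in Section 3.3 and $\bar h_{B,t}$ is its average over the box $t\cap E_B$. In case (a), set $b(t)=\delta(t)=0$.

**Step 2: one node.** Suppose that $(t,j)$ is large and that $t$ has a balanced split on $j$, with threshold $s$ and left child $T$. Let $B$ be a pattern not containing $j$, and put
$$\mu=\min\{P(t\cap E_B),\ \gamma\,2^{-d-1}P(t\cap O_j)\}.$$
We may assume $\gamma\le1$, and we take $\gamma=1$ in case (a). We claim that
$$a\mu\le4\Delta(t)+2b(t)+\delta(t). \tag{4}$$
Assume $\mu>0$, and drop the argument $t$. Note that $T$ is a union of cells $u$, and that $P(T\mid t\cap O_j)\in[a,1-a]$.

*First case: pattern $B$ goes to the default child.* Then $P(T\mid t\cap E_B)\in\{0,1\}$, and (3) gives $a\le2\Delta/\mu$.

*Second case: pattern $B$ is routed by a surrogate $(i,H)$.* By Assumption 3, some pattern $B'\supset\{i,j\}$ has $P(t\cap E_{B'})\ge\mu$. Let $Q=P(\cdot\mid t\cap E_{B'})$.

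Let $W$ be the union of the cells $u$ with $R_i(u)\subset H$. Within $t\cap O_i$, the sets $W$ and $\{z_i\in H\}$ differ by mass at most $b$. Within $t\cap E_B$, the sets $T$ and $\{z_i\in H\}$ coincide. Thus
$$P(T\triangle W\mid t\cap E_B)\le b/\mu.$$
Since $T\triangle W$ is a union of cells $u$, inequality (3) gives $Q(T\triangle W)\le(b+2\Delta)/\mu$. Within $t\cap E_{B'}$ we have $T=\{z_j\le s\}$, so
$$Q\big(\{z_j\le s\}\triangle\{z_i\in H\}\big)\le(2b+2\Delta)/\mu. \tag{5}$$

We now bound the same probability from below. By (3), $Q(z_j\le s)$ is within $2\Delta/\mu$ of $[a,1-a]$. Moreover, $Q$ is within $\delta/(2\mu)$ in total variation of the uniform law on the box $t\cap E_{B'}$. Under the uniform law, the two events in (5) are independent. Independent events of probabilities $v$ and $w$ have a symmetric difference of probability
$$v(1-w)+(1-v)w\ge\min(v,1-v).$$
The left side of (5) is therefore at least $a-2\Delta/\mu-\delta/\mu$. This proves (4).

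**Step 3: summing over the nodes.** The quantity $\mu$ is determined before $t$ is split. If $(t,j)$ is large, the hypothesis of Step 2 holds with conditional probability at least $\pi$. The pairs that are not large contribute $o(1)$ to (2). Also,
$$\min\{P(t\cap O_j),P(t\setminus O_j)\}\le\sum_{B\not\ni j}\min\{P(t\cap O_j),P(t\cap E_B)\}.$$
Combining these facts with (2) and (4) gives, for a constant $c=c(d,\alpha,\pi,\gamma)$,
$$g_\ell\le c\,\mathbb E\sum_{t\in\mathcal T_\ell}\big(\Delta(t)+b(t)+\delta(t)\big)+o(1). \tag{6}$$

*The term $\Delta$.* The proportion $p_B(t)$ is the weighted mean of the $p_B(u)$. Hence
$$\mathbb E\sum_{t,u,B}P(u)\,(p_B(u)-p_B(t))^2=g_\ell-g_{\ell'}.$$
By the Cauchy–Schwarz inequality, $\mathbb E\sum_t\Delta(t)\le\sqrt{2^d(g_\ell-g_{\ell'})}$.

*The term $b$.* Let $\omega(\lambda)=\max_i\sup_x\mathbb P(|X_i-x|\le\lambda)$, which tends to zero with $\lambda$. Suppose that $R_i(u)$ meets both $H$ and $H^c$. Then either $|R_i(u)|>\lambda$, or all of $R_i(u)$ lies within $\lambda$ of the endpoint of $H$. Lemma 2 and Markov's inequality give
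$$\mathbb E\sum_tb(t)\le d\,2^\ell\omega(\lambda)+d\,\theta^{\ell'}/\lambda+o(1).$$
Choosing first $\lambda$ and then $\ell'=\ell'(\ell)$, both independently of $n$, makes this at most $1/\ell+o(1)$.

*The term $\delta$.* Given $\varepsilon>0$, choose functions $\psi_B$ with $\sum_B\|h_B-\psi_B\|_1\le\varepsilon$, all $\Lambda$-Lipschitz for the maximum norm, for some finite $\Lambda$. The boxes whose sides are all at most $\lambda$ contribute at most $2\varepsilon+2^d\Lambda\lambda$ in total. Any other box contributes at most twice its mass. By Lemma 2,
$$\mathbb E\sum_t\delta(t)\le2\varepsilon+2^d\Lambda\lambda+2d\,\theta^\ell/\lambda+o(1).$$
The right side can be made arbitrarily small by choosing $\varepsilon$, then $\lambda$, and then taking $\ell$ large.

Substituting the three bounds in (6), we obtain numbers $\varepsilon_\ell\to0$, independent of $n$, such that
$$g_\ell\le c\sqrt{2^d\,(g_\ell-g_{\ell'(\ell)})}+\varepsilon_\ell+o(1). \tag{7}$$

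**Step 4: choice of the depths.** Fix $\ell_0$ and $m$, and define $\ell_{r+1}=\ell'(\ell_r)$. Average (7) over $\ell_0,\dots,\ell_{m-1}$. The differences $g_{\ell_r}-g_{\ell_{r+1}}$ add up to at most one, and $g_\ell$ is nonincreasing. By concavity of the square root,
$$\limsup_n g_{\ell_m}\le c\sqrt{2^d/m}+\sup_{\ell\ge\ell_0}\varepsilon_\ell .$$
This is arbitrarily small for large $m$ and $\ell_0$, and Lemma 3 concludes the proof. ∎

### A.3 Proof of Theorem 2

**Step 1: the distribution.** Choose $3\le n_1<n_2<\cdots$ with $k_{n_r}\ge4^r\log n_r$. Let $(w_q)$ be the weights of the atomic probability measure
$$\sum_{r\ge1}2^{-r}\,\mathrm{Unif}\Big\{\frac{i-1/2}{n_r}:1\le i\le n_r\Big\}.$$
Define
$$\varphi(v)=\frac12\Big(v+\sum_{q<v}w_q\Big),\qquad V_q=\Big(\varphi(q),\ \varphi(q)+\frac{w_q}2\Big),\qquad V=\bigcup_qV_q .$$
The $V_q$ are disjoint open subintervals of $[0,1]$, and the range of $\varphi$ avoids them. Let $\nu$ be the image under $\varphi$ of the uniform law on $[0,1]$. Then $\nu(V)=0$. Since $\varphi(v')-\varphi(v)\ge(v'-v)/2$ for $v'>v$, the law $\nu$ has a density bounded by 2.

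Set $\rho=\alpha/400$ and $\eta=\alpha/40$. With probability $1-\rho$, let $X_1$ and $X_2$ be independent with law $\nu$. With probability $\rho$, draw $q$ according to $(w_q)$ and set
$$X_1=\varphi(q)+\frac{w_q}2\,\xi,\qquad X_2=\varphi(q)+\frac{w_q}2\big(\xi+\eta\,\xi'\min(\xi,1-\xi)\big),$$
where $\xi$ and $\xi'$ are independent and uniform on $(0,1)$ and $(-1,1)$ respectively. In this second case $X\in V_q^2$. Both components have a density.

Let $Y=X_1$. Given $X$, for $j=1,2$, let $S=\{j\}$ with probability $\frac12\mathbf 1\{X_j\notin V\}$. Otherwise let $S=\{1,2\}$. This mechanism is MAR, and the complete records are exactly those of the second component. Writing $\bar u$ for the mean of $\nu$, we have for $\nu$-almost every $u$
$$f^\star(u,\mathtt{NA})=u,\qquad f^\star(\mathtt{NA},u)=\bar u .$$

**Step 2: two properties of the complete records.** From now on $n=n_r$ and $r\to\infty$. Let $E=E_{\{1,2\}}$.

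Let $I$ be an interval. Then $\varphi^{-1}(I)$ is an interval of length $\nu(I)$, and every atom $q$ in its interior has $V_q\subset I$. Counting the points of the $r$-th grid gives
$$P(E\cap I^2)\ge\rho\,2^{-r}\big(\nu(I)-1/n\big). \tag{8}$$
Put $\zeta_n=1/n+2^{r+2}\beta_n/\rho$. By the choice of $n_r$, we have $\zeta_n=o(k_n/n)$. If $\nu(I)\ge\zeta_n$, then the right side of (8) is at least $4\beta_n$. By (1), $I^2$ then contains a complete training record.

Say that a threshold $s$ *separates* a complete record if exactly one of its coordinates is at most $s$. This can only happen if $s$ lies in the same $V_q$ as the record. Let $\sigma\in(0,1)$ be the relative position of $s$ in $V_q$, and let $\bar\sigma=\min(\sigma,1-\sigma)$. Separation implies
$$|\xi-\sigma|\le\eta\min(\xi,1-\xi)\le\eta\,(\bar\sigma+|\xi-\sigma|),$$
and hence $|\xi-\sigma|\le2\eta\bar\sigma$. Conditionally on $q$, we therefore have
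$$\mathbb P(\text{separated})\le4\eta\bar\sigma,\qquad \mathbb P(\text{both coordinates}\le s)\ge\bar\sigma/2,\qquad \mathbb P(\text{both coordinates}>s)\ge\bar\sigma/2. \tag{9}$$

**Step 3: the surrogates copy the primary thresholds.** Let $K(t)=R_1(t)\cap R_2(t)$. The intervals $K$ of the two children of $t$ partition $K(t)$.

Call a node *light* if $P(t\cap E)\le(\alpha/20)\,\nu(K(t))$. Call a split with threshold $s$ *faithful* if:

- its surrogate is kept;
- the surrogate sends left the values below some threshold $\tau$;
- the $\nu$-mass between $s$ and $\tau$ is at most $\zeta_n$.

We claim that, for large $r$, the split of a light node is faithful whenever all splits above it are faithful.

Let $t$ be such a node and let $\kappa=\nu(K(t))$. We take the primary variable to be $X_1$. The other case is identical, because (8) and (9) are symmetric in the two coordinates.

*Both sides of $s$ are long.* Consider the intervals $\{u:(u,\mathtt{NA})\in t\}$ and $\{u:(\mathtt{NA},u)\in t\}$. Their endpoints are maxima and minima of thresholds that lie within $\nu$-mass $\zeta_n$ of those defining $K(t)$. Each interval thus differs from $K(t)$ by $\nu$-mass at most $2\zeta_n$.

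It follows that $P(t)\le2\kappa+2\zeta_n$. Assumption 1 and (1) then give $\kappa\ge k_n/(5n)$, so $\zeta_n$ and $\beta_n$ are $o(\kappa)$.

By balance and (1), each side of $s$ receives mass at least $(\alpha-o(1))\frac{1-\rho}2\kappa$ from $t\cap O_1$. At most $\alpha\kappa/20$ of this comes from complete records. Therefore the part of $K(t)$ on each side of $s$ has $\nu$-mass at least $\alpha\kappa/2$.

*The surrogate is kept and has the right orientation.* Divide the complete records of $t$ into those with both coordinates at most $s$, those with both coordinates above $s$, and those separated by $s$. Let $p_L$, $p_R$ and $e$ be their masses. By (8),
$$\min(p_L,p_R)\ge\rho2^{-r}(\alpha\kappa/2-1/n),$$
so $\beta_n=o(\min(p_L,p_R))$.

If $s\notin V$, then $e=0$. If $s\in V_q$, then $V_q\subset K(t)$, because $\nu(V_q)=0$ and $K(t)$ has positive $\nu$-mass on both sides of $s$. In either case, (9) gives $e\le8\eta\min(p_L,p_R)$. The separated records form two boxes. By (1), the empirical masses therefore satisfy
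$$\hat e\le(\alpha/2)\min(\hat p_L,\hat p_R),\qquad \min(\hat p_L,\hat p_R)>0 .$$

The half-line $(-\infty,s]$ has empirical error $\hat e$. A constant rule, or a rule that sends large values left, misroutes the whole of one of the first two groups. The optimal half-line is thus of the form $(-\infty,\tau]$ or $(-\infty,\tau)$, and it strictly beats both constant rules on the complete records. Its error rate is at most $\alpha/2$, whereas the majority rule has error rate at least $\alpha$ on the records observing $X_1$. It is therefore kept under either version of the pairwise rule.

*The two thresholds are close.* Suppose that $\tau>s$ and $\nu((s,\tau))>\zeta_n$. Let $s^+$ be the right endpoint of the interval $V_q$ containing $s$, or $s^+=s$ if $s\notin V$. The interval $I=(s^+,\tau)\cap K(t)$ has $\nu(I)\ge\zeta_n$. By Step 2, $I^2$ contains a complete training record, and this record belongs to $t$.

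Every complete record with $x_2>s^+$ has $x_1>s$. Replacing the surrogate by $(-\infty,s^+]$ would thus correct at least one error and create none. This contradicts optimality. The case $\tau<s$ is symmetric, and the claim is proved.

**Step 4: the risk.** For $u\in[0,1]$, follow the branch of nodes $t$ with $u\in K(t)$. If all its nodes are light, then all its splits are faithful by Step 3. Both $(u,\mathtt{NA})$ and $(\mathtt{NA},u)$ then follow this branch, unless $u$ lies between the two thresholds of one of these splits.

The first non-light nodes of the various branches are disjoint, and the complete records have total mass $\rho$. The intervals $K$ of these nodes therefore have total $\nu$-mass at most $20\rho/\alpha=1/20$. There are at most $n/k_n$ splits. Hence the two records reach the same leaf outside a set of $\nu$-mass
$$\frac1{20}+\frac{n\zeta_n}{k_n}=\frac1{20}+o(1).$$

Now take expectations over the training set as well. For a tree, and by averaging for a forest,
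$$\mathbb E\int|\hat f_n(u,\mathtt{NA})-\hat f_n(\mathtt{NA},u)|\,d\nu(u)\le\frac1{20}+o(1).$$
On the other hand, $\int|u-\bar u|\,d\nu(u)\ge1/8$, since the density of $\nu$ is at most 2. Each incomplete pattern has probability $(1-\rho)/2$, so the triangle inequality gives
$$\mathbb E|\hat f_n(Z)-f^\star(Z)|\ge\frac{1-\rho}2\Big(\frac18-\frac1{20}\Big)-o(1)\ge0.037-o(1).$$
By Jensen's inequality, $\mathcal E(\hat f_{n_r})\ge10^{-3}$ for all large $r$. ∎

### A.4 Proof of Theorem 3

Fix a variable $j$ and a depth $L$. All nodes considered below have depth at most $L$.

**Step 1: no node is degenerate.** There are constants $c_\ell>0$ such that, for large $n$, every node $t$ of depth $\ell$ satisfies $|R_i(t)|\ge c_\ell$ for all $i$.

To see this, suppose that the bound holds at depth $\ell$. The complete records of $t$ then have mass bounded below, so every pair $(t,i)$ is large. A balanced split gives each child at least a fraction $a$ of the mass that observes the primary variable. The densities are bounded, so the lengths of the two new intervals are bounded below as well. This proves the claim by induction.

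**Step 2: splitting a thin slice.** Choose $\lambda>0$ such that each $h_B$ changes by a factor at most $1.05$ when one coordinate moves by at most $\lambda$. Call $t$ *flat* if $|R_j(t)|\le\lambda$ and every box $t\cap E_B$ of positive mass with $j\in B$ has $j$-th side $R_j(t)$, up to endpoints.

Suppose that a flat node has an off-centre split on $j$. Let $T$ be the child that receives fewer of the records observing $j$. Then $P(T\mid t\cap O_j)\le0.4+o(1)$, so
$$|R_j(T)|/|R_j(t)|\le0.42+o(1).$$
It follows that, within $t\cap O_j$, the conditional probability of $T$ given the pattern and the other observed coordinates is at most $0.45$ for large $n$.

Consider a listed surrogate on variable $i$, and let $H$ be the half-line that it sends to $T$. Put $W=t\cap O_i\cap O_j\cap\{z_i\in H\}$. The surrogate is empirically at least as good as the constant rule that sends nothing to $T$, so
$$P_n(W\cap T)\ge P_n(W\setminus T).$$
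But $P(W\setminus T)-P(W\cap T)\ge0.1\,P(W)$. By (1), $P(W)=o(1)$.

Applying Step 1 to the complete records in $W$, we get $|H\cap R_i(t)|=o(1)$. The densities are bounded, so this surrogate sends mass $o(1)$ to $T$. The default child is not $T$. Hence
$$P(T\setminus O_j)\le\varepsilon_n$$
for a deterministic sequence $\varepsilon_n\to0$, which may depend on $L$. Call a node *clean* if it satisfies this inequality. Descendants of clean nodes are clean.

**Step 3: such splits recur.** Choose $r$ with $2^{d+1}(1-a)^r\le1/2$, and let $t$ be a node with $|R_j(t)|\le\lambda$. With conditional probability at least $\pi'=\pi^{2^{r+1}}$, the node $t$ and its next $r$ generations all receive balanced off-centre splits on $j$.

On this event, generation $r$ cuts $t\cap O_j$ into slices along coordinate $j$. Each slice carries at most a fraction $(1-a)^r$ of the mass. A node of this generation is flat unless the interior of its interval $R_j$ contains an endpoint of the $j$-th side of one of the boxes of $t$. There are at most $2^{d+1}$ such endpoints, so the flat nodes carry at least half of $P(t\cap O_j)$. By Step 2, at least a fraction $a/2$ of $P(t\cap O_j)$ lies in clean nodes of generation $r+1$.

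Take $L=\ell+m(r+1)$ and apply this argument $m$ times, starting at depth $\ell$. By Lemma 2, the nodes of depth $\ell$ with $|R_j(t)|>\lambda$ carry expected $O_j$-mass at most $\theta^\ell/\lambda+o(1)$. The expected $O_j$-mass of the nodes of depth $L$ that are not clean is therefore at most
$$\theta^\ell/\lambda+(1-\pi'a/2)^m+o(1).$$
The clean nodes contribute at most $2^L\varepsilon_n$ to the inner sum in (2). Summing over $j$ gives
$$\limsup_ng_L\le2d\Big(\theta^\ell/\lambda+(1-\pi'a/2)^m\Big).$$
This tends to zero as $\ell$ and $m$ grow, and Lemma 3 concludes the proof. ∎
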